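# Sharp Smoothness Thresholds for Adapting to Every Bounded Error Law in Univariate Regression, with and without Conditional Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed smooth error density, Jin, Su and Xiao (2014) estimate the conditional mean and variance functions as efficiently as infeasible local likelihood. We determine when adaptation is possible for all error laws at once. There is one uniformly distributed regressor, and the errors are independent of it, with an arbitrary standardized law on a fixed bounded interval. The mean and log scale lie in a known Hölder ball of order $s\in(0,1)$. The benchmark is the minimax integrated risk of an oracle that knows the error law, with an arbitrarily small relative allowance in sample size and Hölder radius. If $s<(\sqrt6-1)/5$, a single (computationally impractical) estimator attains this benchmark with constant one, uniformly over the error law. If $s>(\sqrt6-1)/5$, every estimator loses a power of $n$ at some smooth error density, which depends on $n$. Under homoskedasticity the threshold is the smaller number $(\sqrt{17}-3)/4$.

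**JEL classifications:** C13, C14

**Key Words:** Adaptive Estimation, Conditional Heteroskedasticity, Minimax Lower Bound, Nonparametric Regression, Oracle Inequality, Random Design.

## 1 Introduction

Let the data be generated by
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the errors are independent and identically distributed (IID), are independent of the regressors, and have an unknown law $F$ with mean zero and variance one. An oracle that knows $F$ can estimate $(m,\sigma^2)$ with a certain minimax risk. We ask whether one estimator can match that risk for every $F$.

For regular error densities there is a well-developed positive theory, going back to Stone (1975) and Bickel (1982). Linton and Xiao (2007) match the infeasible local likelihood estimator in homoskedastic nonparametric regression, and Jin, Su and Xiao (2014) do so for both functions in (1.1). Young, Shah and Samworth (2026) let the error law vary with the regressor. These methods estimate a score function, and the rate of convergence is the classical one.

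For irregular laws the rate itself depends on $F$; see Meister and Reiß (2013). Baraud, Birgé and Sart (2017) obtain nearly optimal rates over large families of error densities. In the location model, Compton and Valiant (2025) show that the two-point testing rate cannot be attained adaptively over symmetric unimodal laws. They also show that this rate can be unattainable even when the law is known. We therefore take the oracle's actual minimax risk as the benchmark, although we have no formula for it.

We study one uniformly distributed regressor, bounded errors, integrated squared loss, and Hölder smoothness $s<1$ for both $m$ and $\log\sigma$. The answer is governed by
$$s_1=\frac{\sqrt6-1}{5}\approx0.290\ \ \text{(heteroskedastic)},\qquad s_0=\frac{\sqrt{17}-3}{4}\approx0.281\ \ (\sigma\equiv1).\tag{1.2}$$

There are three findings. First, below the threshold, adaptation holds with the exact constant and needs no density or Fisher information. The comparison is with an oracle whose sample is smaller, and whose Hölder ball is larger, by an arbitrarily small proportion. Second, above the threshold, every estimator loses a power of $n$ against that same oracle, at an error law tuned to $n$ and to the Hölder radius. Third, for $s_0<s<s_1$, adaptation is therefore possible under heteroskedasticity and impossible under homoskedasticity. To our knowledge neither threshold has appeared before.

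Several ingredients have precedents:

- Wang, Brown, Cai and Levine (2008) use a rough mean as extra noise, together with moment matching.
- Close pairs of design points drive the variance estimation results of Robins et al. (2008), Shen et al. (2020), and Aronow and Lopatto (2026).
- Compton and Valiant (2025) hide random fine structure in a density.
- Our oracle uses the phase unwrapping rule of Itoh (1982), and our selection step is the complexity regularization of Barron (1991).

The new steps are a reduction of an arbitrary error law to finitely many laws, at the cost of altering a few responses, and a counterexample showing that this reduction gives the right threshold.

Section 2 defines the benchmark and the estimator, Section 3 states the results, and Section 4 concludes. The appendix contains all proofs.

We write $\|\cdot\|$ for the $L^2[0,1]$ norm, $|I|$ for the length of an interval, and TV for total variation distance. Positive constants $c,C$ may change from line to line. They never depend on $n$, $F$, $m$ or $\sigma$. Inequalities are asserted for large $n$.

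## 2 The Model and Estimator

### 2.1 The Model and the Oracle Risk

Fix $s\in(0,1)$, $L>0$ and $B\ge2$. Let $\mathcal H(L)$ consist of the functions on $[0,1]$ with $|g|\le L$ and $|g(x)-g(x')|\le L|x-x'|^s$. An index $\iota$ equals 1 in the heteroskedastic model and 0 in the homoskedastic model.

**A1.** The $X_i$ are IID uniform on $[0,1]$. The $\varepsilon_i$ are IID and independent of the $X_i$.

**A2.** The law $F$ of $\varepsilon_i$ belongs to the set $\mathcal F$ of all laws on $[-B,B]$ with mean zero and variance one.

**A3.** $\theta=(m,\sigma)$ belongs to $\Theta(L)$. This means that $m\in\mathcal H(L)$, and that $\log\sigma\in\mathcal H(L)$ if $\iota=1$, while $\sigma\equiv1$ if $\iota=0$.

The maximal risk of an estimator, which may be randomized, is
$$\mathcal R_n(\hat\theta;F,L)=\sup_{\theta\in\Theta(L)}E_{\theta,F}\big[\|\hat m-m\|^2+\|\hat\sigma^2-\sigma^2\|^2\big].$$
For $\tau\in[0,1/2)$, put $n_1=\lceil(1-\tau)n\rceil$ and $L'=(1+\tau)L$. The *oracle risk* is
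$$R_{n,\tau}(F)=\inf_{\hat\theta}\mathcal R_{n_1}(\hat\theta;F,L'),\tag{2.1}$$
where the estimator may depend on $F$. It is nondecreasing in $\tau$. A risk of the classical form $CL^{2/(2s+1)}n^{-2s/(2s+1)}$ changes only by a factor $1+O(\tau)$ under this allowance.

The following exponents will recur:
$$p(\mu)=2-\frac\mu s-\iota(\mu-s),\qquad \gamma=\frac{s(2+\iota s)}{1+s+\iota s}.\tag{2.2}$$
The function $p$ is decreasing, $p(\gamma)=\gamma$, and $s<\gamma<\min(1,2s)$. The difference $\gamma-(1-2s)$ has the sign of $2s^2+3s-1$ if $\iota=0$, and of $5s^2+2s-1$ if $\iota=1$. Hence it has the sign of $s-s_\iota$.

### 2.2 The Adaptive Estimator

Fix $\tau\in(0,1/2)$ and $\kappa\in(0,\gamma-s)$, and set
$$k=\lceil5/\kappa\rceil,\qquad \kappa'=\kappa(2+1/s),\qquad M=n^\gamma,\qquad a_\ell=\ell^s/\log^2n.$$
Let $\chi$ be the density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$. Let $\phi$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. For an interval $I$, let $I^w=\{y:\operatorname{dist}(y,I)\le w|I|\}$, and let $e_I$ be the increasing affine map of $I$ onto the unit interval.

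The estimator has four steps. Steps 2 and 3 use the first $n_1$ observations.

1. *Choose finitely many oracles.* Given $F$, bisect $[-B,B]$ repeatedly. Split $I$ if $|I|>n^{-7}$ and either $|I|>1/M$ or $F(I^w)>w/M$ for some $w\in\{1,2,4,\dots\}$. Call the resulting partition $\mathcal I_F$. Two laws have the same *type* if they share this partition and all the integers
$$\Big\lfloor n^5\int_Ie_I^j\,dF\Big\rfloor,\qquad I\in\mathcal I_F,\ 0\le j\le k.$$
Let $N_n$ be the number of types. From each type choose a law $F'$ and an estimator $\Psi_{F'}$ of $(m,\sigma^2)$ such that $\mathcal R_{n_1}(\Psi_{F'};F',L')$ exceeds the infimum of $R_{n,\tau}$ over the type by at most $n^{-2}$. By truncation, these estimators can be taken uniformly bounded.

2. *Perturb the responses.* Draw independent $U_{\ell j},V_{\ell j}$ with density $\chi$, where $j\in\mathbb Z$ and $\ell$ runs over the powers of two in $[n^{-6},n^{-1}]$. Put
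$$u(x)=\sum_{\ell,j}a_\ell U_{\ell j}\phi(x/\ell-j),\qquad v(x)=\iota\sum_{\ell,j}a_\ell V_{\ell j}\phi(x/\ell-j),$$
$$Z_i=\{1+v(X_i)\}Y_i+u(X_i).\tag{2.3}$$

3. *Form candidates.* Let $[z]=n^{-11}\lfloor n^{11}z\rfloor$, and draw independent $Q_i$ uniform on $[0,n^{-11}]$. Let $\mathcal Z$ be the part of $n^{-11}\mathbb Z$ in a fixed bounded interval containing all possible $[Z_i]$. For $t=(F',z)$, with $F'$ from Step 1 and $z\in\mathcal Z^{n_1}$, set
$$g_t=\Psi_{F'}\big((X_i,z_i+Q_i)_{i\le n_1}\big),\qquad c_t=1+\log N_n+14\,\#\{i:z_i\ne[Z_i]\}\log n.$$

4. *Select.* From half of the remaining observations, compute a regressogram $\tilde m$ with bins of length of order $n^{-1/(2s+1)}$, truncated to $[-L,L]$. On the other half, put $W_i=(Y_i,\{Y_i-\tilde m(X_i)\}^2)$. Let $(\hat m,\hat\sigma^2)$ be the candidate that minimizes
$$\sum_i|W_i-g_t(X_i)|^2+c_t\log n.$$

This construction shows what is statistically possible. It is not meant for computation.

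## 3 The Main Results

### 3.1 Adaptation below the Threshold

**Theorem 3.1** *Suppose that A1–A3 hold with $s<1/2$. Then the estimator of Section 2.2 satisfies, uniformly over $F\in\mathcal F$,*
$$\mathcal R_n(\hat\theta;F,L)\le\{1+o(1)\}R_{n,\tau}(F)+Cn^{\gamma-1+\kappa'}.\tag{3.1}$$
*In particular, if $s<s_\iota$, then for every $\tau\in(0,1/2)$ and all sufficiently small $\kappa$,*
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\frac{\mathcal R_n(\hat\theta;F,L)}{R_{n,\tau}(F)}\le1.\tag{3.2}$$
*If $s=s_\iota$, the supremum in (3.2) is $O(n^{\kappa'})$, where $\kappa'$ can be made arbitrarily small.*

The exponent has an informal explanation. After the perturbation, features of $F$ at resolution $n^{-\mu}$, with $\mu>s$, are visible only through design points within about $n^{-\mu/s}$ of each other. There are about $n^{2-\mu/s}$ such pairs. Under heteroskedasticity, the local scale is also uncertain by $n^{-s}$, so the two errors must be within $n^{s-\mu}$ of each other as well. This leaves $n^{p(\mu)}$ pairs.

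We pay $n^\mu$ to describe $F$ at this resolution and $n^{p(\mu)}$ to guess replacements for those pairs. The two costs balance at $\mu=\gamma$.

### 3.2 Failure above the Threshold

**Theorem 3.2** *Suppose that A1–A3 hold with $s_\iota<s<1$. There are constants $\tau,c>0$ and, for all large $n$, a finite set $\mathcal F_n\subset\mathcal F$ of laws with $C^\infty$ densities, such that*
$$\max_{F\in\mathcal F_n}R_{n,\tau}(F)\le Cn^{-2s}\log^6n,\tag{3.3}$$
$$\inf_{\hat\theta}\max_{F\in\mathcal F_n}\mathcal R_n(\hat\theta;F,L)\ge n^{-2s+c}.\tag{3.4}$$

By monotonicity, (3.3) also holds for every smaller $\tau$, including $\tau=0$.

In the example, half of the error mass lies on a comb whose teeth are about $(\log n/n)^s$ apart. The comb reveals the increments of $m$, except across rare long gaps in the design, where the count of teeth can slip. Each tooth carries a random code. The oracle reads the code from close pairs and corrects the slips. Those pairs are too few to learn the code, so without it the slips accumulate. When $s>s_\iota$, the slips can be made too frequent for local averaging to correct.

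For $s>1/2$ there is also an elementary obstruction. With two-point errors the oracle can interpolate, whereas unknown probabilities leave the level of $m$ uncertain by $n^{-1/2}$. Theorem 3.2 does not rest on this normalization effect. Its proof gives the same lower bound for a difference $m(x)-m(x')$ at fixed distinct points of $[1/4,3/4]$.

## 4 Conclusions

With one uniform regressor and bounded errors, adaptation to every error law is governed by the thresholds (1.2). Below them the oracle risk (2.1) is attained with constant one, and above them even its rate is unattainable. A rough scale function raises the threshold because it hides fine features of the error law from the oracle.

Three limitations should be noted. The positive result needs the allowance $\tau>0$, however small. The least favorable laws change with $n$ and are tuned to $L$, so they do not contradict results for a fixed regular density, and they do not settle the comparison with an oracle handicapped by a large constant factor. Finally, the counterexample uses the fact that a gap disconnects an interval, and we do not determine the thresholds for several regressors.

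# APPENDIX

Appendix A states five lemmas, Appendix B derives the theorems from them, and Appendix C proves the lemmas.

## A Notation and Some Preliminary Results

Each level of $u$ or $v$ has supremum $O(a_\ell)$ and Hölder seminorm $O(\log^{-2}n)$, and there are $O(\log n)$ levels. Given $(u,v)$, the pairs $(X_i,Z_i)$ follow (1.1) with the same errors and with parameter $\theta^*=((1+v)m+u,(1+v)\sigma)$. For any fixed $L_0$ and $\theta\in\Theta(L_0)$, it follows that
$$\theta^*\in\Theta(L_0+C/\log n),\qquad \sup_x|\theta^*(x)-\theta(x)|\le Cn^{-s}/\log^2n.\tag{A.1}$$

In this section the number of observations is between $n/2$ and $n$. Let $i^*$ index the design point nearest to $X_i$. Let $r_i\le r_i'$ be the distances from $X_i$ to its nearest and second nearest neighbors, each truncated above at $1/n$. Let $\mathcal G=\{\min_ir_i\ge n^{-5}\}$.

Suppose each error is confined to an interval $I_i\subset[-B,B]$. Call $i$ *exposed* if
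$$r_i^s<n^\kappa|I_i|\quad\text{and}\quad \iota\,(r_i')^s\operatorname{dist}(I_i,I_{i^*})<n^\kappa|I_i|,\tag{A.2}$$
and *masked* otherwise.

**Lemma A.1 (Masking)** *Let $\kappa\in(0,1)$ and $k=\lceil5/\kappa\rceil$. Fix a design in $\mathcal G$, a parameter in $\Theta(L)$, and intervals $I_i$. Let $\nu_i,\nu_i'$ be laws on $I_i$, with $\nu_i=\nu_i'$ for exposed $i$. Then the laws of the vector (2.3) under the error laws $\bigotimes\nu_i$ and $\bigotimes\nu_i'$ are within TV distance*
$$Cn^{-3}+C\sum_i\max_{j\le k}\Big|\int e_{I_i}^j\,d(\nu_i-\nu_i')\Big|.$$

**Lemma A.2** *We have $P(\mathcal G^c)\le n^{-3}$. For $r\le1/n$ and $t\in\{0,s\}$,*
$$E\big[1\{r_i<r\}(r_i')^{-t}\mid X_i\big]\le Crn^{1+t}.$$

**Lemma A.3** *Each $\mathcal I_F$ has at most $CM\log^2n$ cells, and $\log N_n\le CM\log^3n$. If $I\in\mathcal I_F$, $|I|>n^{-7}$ and $w\ge1$, the cells within distance $w|I|$ of $I$ have total $F$-mass at most $6w/M$.*

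**Lemma A.4 (Selection)** *Let $(X_i,W_i)$, $i\le n_2$, be IID with $W_i\in\mathbb R^2$ bounded, and let $g(x)=E[W_i\mid X_i=x]$. Let $g_t$ be finitely many uniformly bounded functions, with weights satisfying $\sum_te^{-c_t}\le1$. The minimizer $\hat t$ in Step 4 satisfies*
$$E\|g_{\hat t}-g\|^2\le(1+C/\log n)\min_t\{\|g_t-g\|^2+c_t\log n/n_2\}.$$

**Lemma A.5 (Close pairs)** *Let $J\subset[0,1]$ be an interval, $r\le\min(|J|,1/n)$, and $(F\otimes F)(\mathcal A)\ge\pi$. Except with probability $\exp(-cn^2|J|r\pi)+e^{-cn}$, there are $i\ne j$ with $X_i,X_j\in J$, $|X_i-X_j|\le r$ and $(\varepsilon_i,\varepsilon_j)\in\mathcal A$.*

Finally, $\Lambda(x)=(1-|2x-1|)_+$ denotes the hat function on $[0,1]$.

## B Proof of the Main Results

### B.1 Proof of Theorem 3.1

Take $\sigma\equiv1$ and $m=cn^{-s}\sum_j\pm\Lambda(nx-j)$ with independent fair signs. With probability bounded away from zero, a given hat covers no design point, and then the data say nothing about its sign. Hence
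$$R_{n,\tau}(F)\ge cn^{-2s}\quad\text{for every }F.\tag{B.1}$$
Since $\gamma-(1-2s)$ has the sign of $s-s_\iota$, the last two assertions of the theorem follow from (3.1) and (B.1).

To prove (3.1), fix $\theta$ and $F$, and let $F'$ represent the type of $F$. Let $I_i\in\mathcal I_F$ be the cell containing $\varepsilon_i$. Given the cells, draw $\varepsilon_i'$ independently from $F'(\cdot\mid I_i)$, defined arbitrarily on $I_i$ if $F'(I_i)=0$. Let $\varepsilon_i^\circ$ equal $\varepsilon_i$ for exposed $i$ and $\varepsilon_i'$ for masked $i$. Form $Z'$ and $Z^\circ$ from these errors, with the same design, $\theta$, $u$ and $v$.

The conditional moments of $e_I$ up to order $k$ under $F$ and $F'$ differ by at most $2n^{-5}/F(I)$, and there are fewer than $n$ cells. Averaging Lemma A.1 over the design and the cells gives
$$\mathrm{TV}\{(X,Z),(X,Z^\circ)\}\le Cn^{-3}.$$
The loss is bounded, so we may analyze the estimator with $Z^\circ$ in place of $Z$. We bound the weight and the risk of the candidate $t^*=(F',[Z'])$.

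*Its weight.* The vectors $Z'$ and $Z^\circ$ differ only at exposed indices. On $\mathcal G$, an exposed index has $|I_i|>n^{-7}$ and $r_i<(n^\kappa/M)^{1/s}<1/n$. If $\iota=1$, apply Lemma A.3 with $w=n^\kappa(r_i')^{-s}$. Given the design and $I_i$, the second condition in (A.2) then has probability at most $6n^\kappa(r_i')^{-s}/M$. By Lemma A.2, the expected number of exposed indices is at most
$$Cn^2(n^\kappa/M)^{1/s}(n^{\kappa+s}/M)^\iota=Cn^{p(\gamma)+\kappa(1/s+\iota)}.$$
Since $p(\gamma)=\gamma$, Lemma A.3 gives
$$Ec_{t^*}\log n\le Cn^{\gamma+\kappa'}.\tag{B.2}$$

*Its risk.* The cell probabilities under $F$ and $F'$ differ by at most $n^{-5}$. Thus $(X,Z')$ is within TV distance $n^{-3}$ of a perturbed sample with error law $F'$.

On $\mathcal G$, choose for each $i$ the bump in $u$ with $r_i/8<\ell\le r_i/4$ and $j$ nearest to $X_i/\ell$. It equals one at $X_i$ and zero at every other design point. Given everything except the coefficients of these bumps, the $Z_i'$ are independent. Their densities are shifted copies of $\chi$ with scale at least $n^{-7}$. Replacing each $Z_i'$ by $[Z_i']+Q_i$ therefore changes the joint law by at most $Cn\cdot n^{-4}$ in TV.

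By (A.1), the choice of $\Psi_{F'}$, and the triangle inequality,
$$\{E\|g_{t^*}-(m,\sigma^2)\|^2\}^{1/2}\le R_{n,\tau}(F)^{1/2}+o(n^{-s}).\tag{B.3}$$

*Selection.* We have $\sum_te^{-c_t}\le e^{-1}(1+Cn^{-3})^n\le1$. Given $\tilde m$, the regression function of $W_i$ is $g=(m,\sigma^2+(\tilde m-m)^2)$. The regressogram has bias and fourth-moment norm of order $n^{-s/(2s+1)}$. Since $s<1/2$,
$$E\|g-(m,\sigma^2)\|^2\le Cn^{-4s/(2s+1)}=o(n^{-2s}).$$
Apply Lemma A.4 conditionally on everything except the selection sample, and bound the minimum by its value at $t^*$. Together with (B.1)–(B.3), this gives (3.1). ■

### B.2 Proof of Theorem 3.2

#### B.2.1 The error laws

Since $s>s_\iota$, we have $\gamma>1-2s$. Choose $\mu\in(\gamma,2s)$ with $p:=p(\mu)>\max(0,1-2s)$. Then $p<\gamma<\mu$ and $p<1$. We can therefore choose $\kappa\in(0,\mu-s)$ and exponents $\alpha_0<\alpha<p$ such that
$$\alpha_0>\max\{0,\ 1-2s,\ 2p-\mu+2\kappa',\ p-s+\kappa'\},\tag{B.4}$$
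with $k$ and $\kappa'$ defined from $\kappa$ as before. Next choose $\delta\in(0,1/2)$ such that
$$\alpha_-:=1-(1+\delta)(1-\alpha)>\alpha_0,\qquad \alpha_+:=1-(1-\delta)^3(1-\alpha)<p.$$
Finally choose $\tau\in(0,\delta)$ and $L_0\in(0,L)$ such that
$$(1-\delta)^sL'e^{\iota L'}<Le^{\iota L}<(1+\delta)^sL_0e^{\iota L_0}.\tag{B.5}$$

Define a critical gap length $g_0$, a tooth spacing $\eta$, a slot width $b$, and two integers:
$$g_0=\frac{2(1-\alpha)\log n}{n},\quad \eta=2Le^{\iota L}g_0^s,\quad b=n^{-\mu},\quad H=\Big\lfloor\frac1{\eta\log^2n}\Big\rfloor,\quad D=\lfloor n^{\mu-s}\rfloor.$$
Note that $Db\le n^{-s}=o(\eta)$, $D=o(H)$, and $HD\ge cn^\mu/\log^3n$.

Let $\nu_+$ and $\nu_-$ be $C^\infty$ densities with disjoint supports in $[1/3,2/3]$ and equal moments up to order $k$. To obtain them, place the even and the odd binomial weights of order $k+1$ on alternate points of an equispaced grid, normalize, and convolve both with one narrow smooth kernel. Let $c_0$ be one tenth of the distance between the supports, and let $\nu_0$ be a $C^\infty$ density supported in $[0,c_0]$.

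A *key* is an array of signs $\xi(j,l)$, with $|j|\le3H$ and $2D\le l<3D$. Under $F_\xi$, an observation is a *comb point* with probability $1/2$, and then
$$\varepsilon=K\eta+b(S+T),\tag{B.6}$$
where:

- $K$ is an integer with $P(K=j)\propto\chi(j/H)$;
- $S$ is independent of $K$, equals 0 with probability $1/2$, and is otherwise uniform on $\{2D,\dots,3D-1\}$;
- $T\sim\nu_0$ if $S=0$, and $T\sim\nu_{\xi(K,S)}$ otherwise.

Comb points have $|\varepsilon|\le H\eta\le\log^{-2}n$, and the representation (B.6) is unique. Also $P(K=j)\le C/H$ for all $j$, and $P(K=j)\ge c/H$ for $|j|\le3H/4$.

The other observations are *background points*. Start from a fixed symmetric density on $1.2\le|y|\le1.6$ with second moment 2 and a $C^\infty$ square root. Apply the affine map, tending to the identity, that gives $F_\xi$ mean zero and variance one. This map does not depend on $\xi$ because $k\ge2$. Thus $F_\xi\in\mathcal F$ has a $C^\infty$ density, and background errors satisfy $1\le|\varepsilon|\le2$.

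Call a key *good* if, for each integer $q$ with $0<|q|\le2H$, at least a quarter of the pairs $(j,l)$ with $|j|\le H/2$ satisfy $\xi(j+q,l)\ne\xi(j,l)$. For a uniform random key and fixed $q$, the products $\xi(j+q,l)\xi(j,l)$ are independent fair signs. By Hoeffding's inequality, the key is good except with probability $4He^{-cHD}$. Let $\mathcal F_n=\{F_\xi:\xi\text{ is good}\}$.

#### B.2.2 Proof of (B.6)'s oracle bound (3.3)

Let $\xi$ be good and known, let $\theta\in\Theta(L')$, and take $n_1$ observations. For any constant $c_1>0$, means and standard deviations over a large fixed number of bins give a pilot that is uniformly within $c_1$ of $\theta$, except with exponentially small probability.

The oracle selects any $\theta'=(m',\sigma')\in\Theta(L')$ within $c_1$ of the pilot such that all residuals $\varepsilon_i'=(Y_i-m'(X_i))/\sigma'(X_i)$ lie in the support of $F_\xi$. If there is none, it returns $(0,1)$. The truth qualifies whenever the pilot succeeds. We show that every qualifying $\theta'$ is accurate, outside an event of probability $O(n^{-2})$.

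Put $\lambda=\sigma/\sigma'$ and $\psi=(m-m')/\sigma'$, so that $\varepsilon_i'=\lambda(X_i)\varepsilon_i+\psi(X_i)$. Both functions are Hölder, so
$$\varepsilon_j'-\varepsilon_i'=\lambda(X_i)(\varepsilon_j-\varepsilon_i)+O(|X_i-X_j|^s).\tag{B.7}$$
For small $c_1$ we have $\lambda\in[1/2,3/2]$, and $|\varepsilon_i'|<1$ at comb points. Those residuals therefore have the form (B.6), with components $K_i',S_i',T_i'$.

*Step 1: the scale.* With $\rho_n=(\log n)^{-s/2}$, we claim that
$$\sup_x|\lambda(x)-1|\le2\rho_n/H.\tag{B.8}$$
This is trivial if $\iota=0$. Otherwise cover $[0,1]$ by at most $n$ intervals $J$ of length $n^{-1}\log^2n$. On each, $\lambda$ is within $C|J|^s=O(\rho_n^2/H)$ of some $\lambda_0\in n^{-2}\mathbb Z\cap[1/2,3/2]$. By (B.7), any two comb points in $J$ at distance at most $1/n$ satisfy
$$\operatorname{dist}(\lambda_0(K_j-K_i),\mathbb Z)\le C\rho_n^2.\tag{B.9}$$

Suppose that $|\lambda_0-1|\ge\rho_n/H$. The integer $e=\min\{\lfloor H/2\rfloor,\lfloor1/(2|\lambda_0-1|)\rfloor\}$ has $\operatorname{dist}(\lambda_0e,\mathbb Z)\ge\rho_n/4$. Given $K_i$, for every integer $l\in[-H/2,0]$, at least one of $K_j=l$ and $K_j=l+e$ makes the left side of (B.9) at least $\rho_n/8$. A random pair therefore violates (B.9) with probability at least $c$.

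By Lemma A.5 and a union bound, a violating pair exists for every $J$ and every such $\lambda_0$. This proves (B.8).

*Step 2: unwrapping.* At a comb point put $q_i=K_i'-K_i$, so that $|q_i|\le2H$. By (B.8), $\psi(X_i)=(q_i+o(1))\eta$. In particular $(m-m')(X_i)=o(1)$. For any two comb points it follows that
$$|q_i-q_j|\,\eta\le\{2L'e^{\iota L'}+o(1)\}|X_i-X_j|^s+o(\eta).\tag{B.10}$$
Call a gap between consecutive comb points *long* if it exceeds $(1-\delta)g_0$. By (B.5) and (B.10), $q_i$ changes only across long gaps. With probability $1-O(n^{-2})$, no interval longer than $C\log n/n$ is free of comb points, and then each change is $O(1)$.

Fix $p'\in(\alpha_+,p)$, and cover $[0,1]$ by at most $n$ windows of length $n^{-p'}$. A long gap contains an interval of length $(1-\delta)^2g_0$ whose left endpoint is in $n^{-1}\mathbb Z$. The probability that a given window contains $N$ long gaps is therefore at most
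$$(2n^{1-p'})^N\exp\{-n_1N(1-\delta)^2g_0/2\}\le(2n^{\alpha_+-p'})^N.$$
Choose a constant $N$ that makes this at most $n^{-3}$. Cut each window into $2N+1$ equal pieces. A gap meets at most two pieces, so every window has a piece on which $q_i$ is constant.

*Step 3: reading the key.* For $0<|q|\le2H$, call two comb points $i,j$ a *witness against $q$* if
$$|X_i-X_j|\le(b/\log n)^{1/s},\quad S_i=0\ne S_j,\quad |K_j|\le H/2,\quad \xi(K_j+q,S_j)\ne\xi(K_j,S_j),$$
and, when $\iota=1$, also $|K_i-K_j|\le Hb/\eta$.

Since the key is good, the conditions on the errors have probability at least $c(b/\eta)^\iota$. Apply Lemma A.5 to a piece. The quantity $n^2|J|r\pi$ is at least $n^{p-p'}/\log^Cn$. By a union bound, every piece contains a witness against every $q$.

For a witness, (B.7), (B.8) and $D=o(H)$ give $\varepsilon_j'-\varepsilon_i'=\varepsilon_j-\varepsilon_i+o(b)$. When $\iota=0$ this holds because $\lambda=1$. If $q_i=q_j=q$, the multiples of $\eta$ cancel, leaving
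$$(S_j'+T_j')-(S_i'+T_i')=S_j+T_j-T_i+o(1).$$
The right side is at least $2D$, which forces $S_i'=0\ne S_j'$. As $T_i,T_i'\in[0,c_0]$ and $T_j,T_j'\in[1/3,2/3]$, we obtain $S_j'=S_j$ and $|T_j'-T_j|\le2c_0$. This is impossible, because one of $T_j,T_j'$ lies in the support of $\nu_+$ and the other in that of $\nu_-$.

Thus $q_i=0$ on the constant piece of every window, and Step 2 gives $|q_i|\le C$ at all comb points. By Hölder continuity, $\sup|m'-m|\le C\eta$. By (B.8), $\sup|\sigma'-\sigma|\le C\eta\log^2n$. This proves (3.3).

#### B.2.3 Proof of (3.4)

*Step 1: the prior.* Put $\sigma_0=e^{-\iota L_0}$, $\zeta=\sigma_0\eta/2$ and $g_1=(1+\delta)g_0$. Fix $\beta\in(0,\alpha_--\alpha_0)$, and let $\ell_0$ be the power of two in $[n^{\beta-1},2n^{\beta-1})$. At each *site* $x_j=2j\ell_0\in[0,1)$, define a steep and a gentle ramp:
$$A_j(x)=\min\{1,(x-x_j)_+/g_1\},\qquad \bar A_j(x)=\min\{1,(x-x_j)_+/\ell_0\}.$$
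Let $\sigma\equiv\sigma_0$ and
$$m=\zeta\sum_j\omega_j(A_j-\bar A_j)+m_0,\qquad m_0(x)=\sum_\ell\sum_{0\le j<1/\ell}a_\ell\Gamma_{\ell j}\Lambda(x/\ell-j).$$
Here $\ell$ runs over the powers of two in $[2\ell_0,1]$. The $\omega_j$ are fair signs, the $\Gamma_{\ell j}$ have density $\chi$, and all are independent.

The supports of the functions $A_j-\bar A_j$ are $\ell_0$ apart. The Hölder ratio of the first sum is thus at most $\zeta/g_1^s$ at distances up to $\ell_0$, and is $o(1)$ at larger distances. By (B.5), $\zeta/g_1^s$ is a constant smaller than $L_0$. The Hölder seminorm of $m_0$ and the supremum of $|m|$ are $o(1)$. Hence $\theta\in\Theta(L_0)$.

Draw the key uniformly and apply the perturbation (2.3). By (A.1), $(X,Z)$ is a sample whose random parameter $\theta^*$ lies in $\Theta(L)$, and $\sup|m^*-m|=o(\eta)$. Estimators may be truncated to a bounded range, and bad keys have negligible probability. It therefore suffices to show that, uniformly in $x\in[1/4,3/4]$, every estimator based on $(X,Z)$ has Bayes risk
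$$E\{\hat m(x)-m(x)\}^2\ge n^{c}\eta^2.\tag{B.11}$$

*Step 2: a good design.* Fix $x$. Put $h=n^{-\alpha_0}$ and $J=[x-h,x+h]$. Let $\mathcal D$ record the design and which observations are comb points. Call a site *vacant* if $[x_j,x_j+g_1]$ contains no comb point.

For a comb point, let $I_i=K_i\eta+b[S_i,S_i+1)$. For a background point, let $I_i$ be whichever of $[1,2]$ and $[-2,-1]$ contains $\varepsilon_i$. Call a comb point *coded* if $S_i\ne0$. Put
$$r_*=(n^\kappa b)^{1/s}<1/n,\qquad d_i=n^\kappa b(r_i')^{-s}\ge\eta,$$
where the last inequality uses $\mu<2s$.

Let $i$ be coded, and condition on $\mathcal D$ and $I_i$. If $i^*$ is a comb point, the event $\operatorname{dist}(I_i,I_{i^*})<d_i$ has probability at most $Cd_i/(H\eta)$. If $i^*$ is a background point, the event requires $d_i\ge1/2$. In both cases, $i$ is exposed with probability at most
$$\pi_i=1\{r_i<r_*\}(Cd_i\log^2n)^\iota.$$

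With probability at least $1/2$, $\mathcal D$ has all of the following properties:

(a) $\mathcal G$ holds, and $\#\{i:X_i\in J\}\le Cnh$;

(b) $\sum_i\pi_i\le Cn^{p+\kappa'}$ and $\sum_{X_i\in J}\pi_i\le Chn^{p+\kappa'}$;

(c) $\#\{i:X_i\in J,\ r_i<r_*\}\le Chn^{2-\mu/s+\kappa'}$;

(d) each half of $J$ contains at least $cn^{\alpha_--\alpha_0-\beta}$ of the intervals $[x_j,x_j+\ell_0]$ belonging to vacant sites.

Properties (a)–(c) follow from Lemma A.2 and Markov's inequality. For (d), each half contains order $h/\ell_0$ sites, and each site is vacant with probability $(1-g_1/2)^n\sim n^{\alpha_--1}$. Distinct vacancies are negatively correlated, so Chebyshev's inequality applies. Condition on such a $\mathcal D$ from now on.

*Step 3: removing the key inside $J$.* A coded point draws $T_i$ from $\nu_+$ or $\nu_-$ according to a sign. Consider four models. In each, the listed coded points use the sign $\xi(K_i,S_i)$, and the others use fresh independent fair signs:

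- $P_0$: all coded points (the actual model);
- $P_1$: the exposed coded points;
- $P_2$: the exposed coded points outside $J$;
- $P_3$: all coded points outside $J$.

We compare the laws of $(m,Z)$. Apply Lemma A.1 given $m$, the cells and all signs. It shows that $P_0$ and $P_1$ are within TV distance $Cn^{-3}$, and so are $P_2$ and $P_3$.

Given the cells, $P_1$ and $P_2$ agree after averaging over the key, unless an exposed coded point $i$ in $J$ shares its cell with another exposed coded point $j$. If $i,j,i^*,j^*$ are distinct, this event has probability at most $C\pi_i\pi_j/(HD)$. Otherwise $j$ is within two places of $i$ in the ordered design, and we use the bound $C1\{r_i<r_*\}/(HD)$.

Since $2-\mu/s-\mu\le p-s$, properties (b) and (c) and inequality (B.4) give
$$\mathrm{TV}(P_0,P_3)\le C\log^3n\,\big(n^{2p-\mu+2\kappa'-\alpha_0}+n^{p-s+\kappa'-\alpha_0}\big)+Cn^{-3}\le n^{-c}.\tag{B.12}$$
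Under $P_3$, the errors inside $J$ are independent of each other and of those outside. Moreover, for each comb point inside $J$, $K_i$ is independent of $(S_i,T_i)$.

*Step 4: slipping by one tooth.* Work under $P_3$, with the vacant sites of (d). Choose $j_1$ uniformly among those on the left with sign $-1$, and $j_2$ uniformly among those on the right with sign $+1$. Such sites exist except with exponentially small probability. Reverse these two signs to obtain $\omega'$, and put
$$m_0'=m_0+2\zeta(\bar A_{j_1}-\bar A_{j_2}),\qquad \varepsilon_i'=\varepsilon_i-\eta(A_{j_1}-A_{j_2})(X_i).$$
The resulting mean is $m'=m+\sigma_0\eta(A_{j_1}-A_{j_2})$. Every response is unchanged, while $m'(x)=m(x)+\sigma_0\eta$. We check that the law of $(\omega',m_0',\varepsilon')$ is close to that of $(\omega,m_0,\varepsilon)$.

First, suppose one side has $N$ vacant sites. By exchangeability, the TV distance between its old and new sign vectors is that between a Binomial$(N,1/2)$ variable and its unit shift, up to the exceptional event. This is $O(N^{-1/2})$, which is at most $n^{-c}$ by (d).

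Second, $\bar A_{j_1}-\bar A_{j_2}$ is piecewise linear on the $\ell_0$-grid and vanishes at 0 and 1. It is therefore a combination of the hats in $m_0$. The coefficient of a hat is the function's value at the midpoint minus its average at the endpoints. At most two coefficients per level are nonzero, and they are bounded by one. Given $(\omega,j_1,j_2)$, the squared Hellinger distance between the laws of $m_0'$ and $m_0$ is at most
$$C\sum_{\ell\ge2\ell_0}\zeta^2/a_\ell^2\le n^{-\beta s}.$$

Third, only errors inside $J$ change. Because both sites are vacant, a comb point has $K_i$ shifted by 0 or 1. A background error is shifted by at most $\eta\le1/H$. Each change costs at most $CH^{-2}$ in squared Hellinger distance. By (a) and (B.4), the total is at most
$$CnhH^{-2}\le Cn^{1-2s-\alpha_0}\log^6n\le n^{-c}.$$

It follows that $(Z,m(x))$ and $(Z,m(x)+\sigma_0\eta)$ are within TV distance $n^{-c}$ under $P_3$. By (B.12), the same holds under $P_0$ with a smaller $c$. The slip leaves $m$ unchanged outside $J$, so $m(x)$ may be replaced here by $m(x)-m(x')$ for any $x'\notin J$.

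*Step 5: conclusion.* Let $\Delta=\hat m(x)-m(x)$ and $N=\lfloor n^c/2\rfloor$. By Step 4 and the triangle inequality, $\Delta$ and $\Delta+N\sigma_0\eta$ are within TV distance $1/2$. The events
$$\{|\Delta|<N\sigma_0\eta/2\}\quad\text{and}\quad\{|\Delta+N\sigma_0\eta|<N\sigma_0\eta/2\}$$
are disjoint, so the first has conditional probability at most $3/4$. Averaging over $\mathcal D$ gives $E\Delta^2\ge(N\sigma_0\eta)^2/32$. This proves (B.11), and integration over $x$ gives (3.4). ■

## C Proofs of the Technical Lemmas

**Proof of Lemma A.1.** Replace the laws one masked index at a time. Fix such an index $i$ and all the other errors. Write $Y_i=y_0+\sigma(X_i)|I_i|e$, where $e=e_{I_i}(\varepsilon_i)\in[0,1]$.

*Case 1: $n^\kappa|I_i|\le2B(64r_i)^s$.* Take the bump with $r_i/8<\ell\le r_i/4$ and $j$ nearest to $X_i/\ell$. It equals one within distance $\ell/2$ of $X_i$ and vanishes beyond distance $5\ell/2$. Condition on every perturbation coefficient except $U=U_{\ell j}$. All other coordinates of $Z$ are then fixed. The coordinate $Z_i$ is a fixed affine function of $U+\vartheta e$, where
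$$|\vartheta|\le C|I_i|/a_\ell\le Cn^{-\kappa}\log^2n.$$

*Case 2: Case 1 fails.* Since $i$ is masked, $\iota=1$ and
$$2B(64r_i)^s<n^\kappa|I_i|\le(r_i')^s\operatorname{dist}(I_i,I_{i^*}).\tag{C.1}$$
The distance is at most $2B$, so $r_i'>64r_i$. Take the bump with $r_i'/8<\ell\le r_i'/4$ and $j$ nearest to $X_i/\ell$. It equals one at $X_i$ and $X_{i^*}$, and zero at all other design points. Condition on every coefficient except $U=U_{\ell j}$ and $V=V_{\ell j}$.

Put $y=Y_{i^*}$. By (C.1), $r_i^s\le n^{-s}\operatorname{dist}(I_i,I_{i^*})$. Hölder continuity then gives $|y_0-y|\ge c\operatorname{dist}(I_i,I_{i^*})$. For some $A=1+o(1)$, and up to additive terms free of $(e,U,V)$,
$$Z_{i^*}=a_\ell(U+yV),\qquad Z_i-Z_{i^*}=a_\ell(y_0-y)\{V+\vartheta e(A+a_\ell V)\},$$
where $\vartheta=\sigma(X_i)|I_i|/\{a_\ell(y_0-y)\}$. By (C.1), again $|\vartheta|\le Cn^{-\kappa}\log^2n$.

With $t=\vartheta e$, the pair $(U+yV,\ V+t(A+a_\ell V))$ has density
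$$\frac{\chi(z_1-yw)\chi(w)}{1+a_\ell t},\qquad w=\frac{z_2-tA}{1+a_\ell t}.$$

In both cases, the relevant density is a smooth curve in $L^1$ indexed by $t=\vartheta e$. Its derivatives up to order $k+1$ are uniformly bounded near $t=0$. Expand it to order $k$ and integrate against $\nu_i-\nu_i'$. The TV distance for this replacement is at most
$$C\max_{j\le k}\Big|\int e_{I_i}^j\,d(\nu_i-\nu_i')\Big|+C|\vartheta|^{k+1}.$$
The last term is $O(n^{-4})$. Summing over $i$ proves the lemma. ■

**Proof of Lemma A.2.** The first claim is a union bound over pairs. For the second,
$$1\{r_i<r\}(r_i')^{-t}\le\sum_{j\ne i}1\{|X_j-X_i|<r\}\Big(n^t+\sum_{l\ne i,j}|X_l-X_i|^{-t}1\{|X_l-X_i|\le1/n\}\Big).$$
Given $X_i$, the two factors in each summand are independent. Their expectations are at most $2r$ and $Cn^t$, because $t<1$. ■

**Proof of Lemma A.3.** Among the dyadic intervals of one level, a point lies in at most $2w+2\le4w$ of the sets $I^w$. Hence at most $4M$ intervals of that level have $F(I^w)>w/M$. There are $O(\log n)$ levels, and only the $O(\log n)$ dyadic values $w<M$ can cause a split. At most $CM$ further splits are due to length. This bounds the number of cells. A cell and its $k+1$ rounded moments can be specified in at most $n^C$ ways, which bounds $N_n$.

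An unsplit cell longer than $n^{-7}$ has mass at most $1/M$, and satisfies $F(I^w)\le2w/M$ for all real $w\ge1$. The cells within distance $w|I|$ of $I$ lie in $I^{w+1}$, with at most two exceptions, each longer than $I$. Their total mass is at most $2(w+1)/M+2/M\le6w/M$. ■

**Proof of Lemma A.4.** Put $d_t=\|g_t-g\|^2$, $\lambda=1/\log n$, and
$$G_t=\sum_i\{|W_i-g_t(X_i)|^2-|W_i-g(X_i)|^2\}.$$
The summands are bounded, with mean $d_t$ and second moment at most $Cd_t$. Hence $Ee^{-\lambda G_t}\le\exp\{-n_2\lambda(1-C\lambda)d_t\}$, and
$$E\sum_t\exp\{n_2\lambda(1-C\lambda)d_t-\lambda G_t-c_t\}\le1.$$
Keep only the term $\hat t$ and apply Jensen's inequality:
$$n_2(1-C\lambda)Ed_{\hat t}\le E(G_{\hat t}+c_{\hat t}/\lambda)\le\min_t(n_2d_t+c_t/\lambda).\quad■$$

**Proof of Lemma A.5.** Extend the sample to an infinite IID sequence, and keep an independent Poisson$(n/4)$ number of its first terms. These belong to the actual sample except with probability $e^{-cn}$. The interval $J$ contains at least $|J|/(2r)$ disjoint cells of length $r$. Independently across cells, and with probability at least $c(nr)^2\pi$, a cell holds exactly two retained points whose errors form a pair in $\mathcal A$. The bound follows. ■
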